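# On Learning Softmax Gates: Efficient Prompt, Gating Factor and Expert Estimation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The prompts of zero-initialized attention act as the experts of a softmax-gated mixture, and this view has produced convergence rates for estimating them. Those rates concern the global minimizer of a non-convex loss and have no explicit constants. They leave open whether the prompts can be found with polynomial time and data. We show that they can, provided the keys and the values are affinely independent and the input density is approximately known. Our estimator fits a Riccati equation satisfied by the attention output, then reads the values and keys from eigenvectors and eigenvalues. It finds the prompt length, the prompts and the gating factor, and a Gauss–Newton refinement attains the Cramér–Rao bound. The sample size is polynomial in the dimension, the prompt length, the key norms and three condition numbers. Two further results hold for Gaussian inputs. Any randomly perturbed head whose length is at most its key and value dimensions is learnable in polynomial time. Softmax mixtures of up to $d/2+1$ linear experts in general position can be recovered efficiently from scalar responses, with no orthogonality between router and experts.

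## 1 Introduction

Large language models are often adapted to a new task by freezing their weights and training a few prompt vectors inside the attention layers (Li & Liang, 2021). LLaMA-Adapter (Zhang et al., 2024) gives these prompts their own softmax and multiplies the result by a gating factor that starts at zero. This design is called zero-initialized attention.

Diep et al. (2025) analyzed it as a softmax-gated mixture of experts (MoE; Jacobs et al., 1991). For least squares with an over-specified prompt length, they give prompt estimation rates between $(\log n/n)^{1/2}$ and $(\log n/n)^{1/4}$. The estimator is the global minimizer of a non-convex function, and no efficient way to compute it is provided. The constants come from a compactness argument, so they could be exponential in the dimension, the prompt length or the size of the logits. The same two gaps occur in the regression theory of softmax MoE (Nguyen et al., 2024). *Can the parameters of a softmax-gated model be estimated optimally with polynomial time and data?*

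We answer yes for parameters in general position. For prompts, this allows any length up to the head dimension. The experiments of Diep et al. use ten prompts, and LLaMA heads have dimension 128. The main obstacle is the softmax denominator, which couples all experts and destroys the sum-of-rank-one structure on which moment methods rely. We use moments to estimate a differential equation instead, in which the denominator contributes a single quadratic term.

**Contribution.** **(i)** We give a polynomial-time spectral estimator for the length, keys, values and biases of a softmax head. It needs no orthogonality, no warm start and no relation between keys and values, and its error bound is polynomial in the key norms. **(ii)** We turn it into an asymptotically efficient estimator of the prompts and the gating factor, with a finite-sample expansion. **(iii)** For prediction under Gaussian inputs, we remove all conditions on how often each key is used, which gives a smoothed polynomial-time learner. **(iv)** We extend efficient recovery to softmax mixtures of linear experts with scalar output. To our knowledge, these are the first polynomial-time recovery guarantees for either regression model with a growing number of experts in general position.

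**Organization.** Section 2 discusses earlier work. Section 3 derives the differential equation and the identity behind our analysis. Section 4 states the estimators and their guarantees, and Section 5 lists limitations. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm under the input law. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_j$, and $\partial_u$ is the derivative along $u$. The letters $C,C_0$ denote absolute constants. Given the parameter $\kappa\ge2$ of Section 4, both $a\lesssim b$ and $a=O(b)$ mean $\|a\|\le\kappa^Cb$. Running times count real arithmetic operations. Eigendecompositions have polynomial cost, and elementary functions, Gaussian draws and score evaluations have unit cost per entry.

## 2 Related Work

**Estimation rates for prompts and experts.** Nguyen et al. (2024) study least squares in softmax MoE. When the number of experts is over-specified, they obtain polynomial rates for strongly identifiable experts and slower rates for linear experts. Le et al. (2025) and Diep et al. (2025) carry this approach over to prompts. These works allow more general parameters and input laws than we do, but do not address computation.

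**Provable algorithms.** Janzamin et al. (2015) learn two-layer networks by decomposing score-function moments, and we borrow their use of scores. Ge et al. (2019) use linearly independent output weights to learn ReLU networks. Both methods rely on each hidden unit depending on a single projection of the input.

For MoE, Makkuva et al. (2019) assume that the router is orthogonal to the experts. Candocia et al. (2026) assume a gate induced by well-separated input clusters. In both models one randomly chosen expert generates each response, whereas our responses average all experts. Liao & Kyrillidis (2025) analyze gradient flow for a sigmoid router with cubic experts and orthonormal parameters. Chen & Li (2025) learn the weight matrices of self-attention from random examples, and Bhattamishra et al. (2026) do so from chosen queries. There the keys are computed from observed tokens, while ours are hidden.

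**Techniques.** The derivative of the softmax is the classical replicator field (Hofbauer & Sigmund, 1998). Fitting a differential equation after integration by parts is familiar in system identification (Messenger & Bortz, 2021), and recovering exponents as eigenvalues is the idea behind ESPRIT (Roy & Kailath, 1989). Our search for the router subspace uses the invariant subspace observed by Kipnis & Shamir (1998) in cryptanalysis. The main new ingredient is Proposition 3.1. It shows that moments of fixed order determine the equation stably, however many experts there are.

## 3 Zero-Initialized Attention Meets Riccati Equations

**Zero-initialized attention.** In the model of Diep et al. (2025), the output at $x\in\mathbb R^d$ is a known frozen term plus

$$
g(x)=\tanh(\alpha)\sum_{j=1}^L\frac{\exp(\langle \bar Bp_j,x\rangle+b_j)}{\sum_{l=1}^L\exp(\langle \bar Bp_l,x\rangle+b_l)}\,\bar Cp_j. \tag{1}
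$$

The matrices $\bar B\in\mathbb R^{d\times d}$ and $\bar C\in\mathbb R^{d'\times d}$ are known. The length $L\ge2$, the prompts $p_j$, the biases $b_j$ and the gating factor $\alpha$ are unknown. We subtract the frozen term from the response.

More generally, a *head* is a function

$$
g(x)=Vs(x),\qquad s(x)=\operatorname{softmax}(Kx+b).
$$

The rows $k_j$ of $K\in\mathbb R^{L\times d}$ are its keys, and the columns $v_j$ of $V\in\mathbb R^{d'\times L}$ are its values. A common shift of the logits has no effect, so we normalize $\sum_jk_j=0$ and $\sum_jb_j=0$. For a random input $X$, put

$$
J(x)=\operatorname{diag}(s(x))-s(x)s(x)^\top,\qquad \Lambda=\mathbb EJ(X),\qquad \pi=\mathbb Es(X).
$$

**Connection to Riccati equations.** Suppose that the values are affinely independent. Choose $W\in\mathbb R^{d'\times(L-1)}$ such that

$$
U=\begin{pmatrix}\mathbf 1^\top\\ W^\top V\end{pmatrix}
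$$

is invertible, and let $y=(1,W^\top g)=Us$. Since $\partial_us=JKu$, we have

$$
\partial_uy=T_uy-(T_uy)_1\,y,\qquad T_u=U\operatorname{diag}(Ku)\,U^{-1}. \tag{2}
$$

This projective Riccati equation is *linear in the unknown trace-free matrix* $T_u$. The eigenvectors of $T_u$ encode the values, and its eigenvalues encode the keys.

We do not observe $\partial_uy$. Integration by parts only gives us expectations of derivatives of polynomials in $y$. The following identity turns such expectations into the mean of a square.

For $Q\in\mathbb R^{L\times L}$ and a polynomial $\psi$ on the simplex, define

$$
D_Q\psi(s)=\langle\nabla\psi(s),\,Qs-(\mathbf 1^\top Qs)s\rangle,\qquad \partial_i=D_{e_ie_i^\top}.
$$

Thus $\partial_i$ is the derivative with respect to the $i$-th logit.

**Proposition 3.1.** *Let $r$ be the $i$-th row of $Q$ with its diagonal entry replaced by zero, and let $\psi(s)=\langle r,s\rangle$. Then, on the simplex,*

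$$
(\partial_i^2-\partial_i)D_Q\psi-2\,\partial_iD_Q\partial_i\psi+D_Q(\partial_i^2+\partial_i)\psi=-2\psi^2. \tag{3}
$$

Suppose that $Q$ is the error in a candidate for $U^{-1}T_uU$. Each term on the left has an expectation controlled by the residual of our estimating equations. The right side then forces the off-diagonal entries of $Q$ to be small.

## 4 Polynomial-Time Estimation of Prompts, Gating Factor and Experts

### 4.1 Analysis for Prompts

**Problem setting.** We observe $n$ independent pairs

$$
Y_i=g(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim N(0,\sigma^2I_{d'}),
$$

where $\xi_i$ is independent of $X_i$ and $\sigma$ is known. A single number $\kappa\ge2$ bounds all relevant quantities.

- **(A.1) Size.** The numbers $d,d',\sigma,1/\sigma,\|k_j\|,\|v_j\|,|b_j|$ are at most $\kappa$.
- **(A.2) General position.** $\|K^\top c\|\ge1/\kappa$ and $\|Vc\|\ge1/\kappa$ for every unit vector $c\perp\mathbf 1$.
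- **(A.3) Active keys.** $c^\top\Lambda c\ge1/\kappa$ for every unit vector $c\perp\mathbf 1$.
- **(A.4) Inputs.** $\mu$ has a positive, three times continuously differentiable density $\rho$, and $\|X\|_{16}\le\kappa$. The scores $S_m=(-1)^m\nabla^m\rho/\rho$ satisfy $\|S_m\|_2\le\kappa$ for $m\le3$. We are given fixed functions $\widetilde S_m$ and a number $\delta$ with $\|\widetilde S_m-S_m\|_2\le\delta$.

If $L\le1+\min(d,d')$, then (A.1)–(A.3) hold with finite $\kappa$ for almost every head. Proposition 4.4 gives cases in which $\kappa$ is polynomial. Some dependence on (A.3) is necessary, because the derivative of $g$ in the bias direction $c$ has squared $L^2$ norm at most $\max_j\|v_j\|^2\,c^\top\Lambda c$. For standard Gaussian inputs, $S_m$ is the Hermite tensor $H_m$ and we can take $\delta=0$.

**Spectral estimator.** For $1\le q\le4$ and $0\le m\le3$, define

$$
M_{q,m}=\mathbb E\big[\nabla^m(g^{\otimes q})(X)\big],\qquad
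\widehat M_{q,m}=\frac1n\sum_{i=1}^nY_i^{[q]}\otimes\widetilde S_m(X_i).
$$

Here $\widetilde S_0=1$, and $Y^{[q]}=\mathbb E_Z(Y+\sqrt{-1}\,\sigma Z)^{\otimes q}$ with $Z\sim N(0,I_{d'})$ is an explicit real polynomial in $Y$. A hat on any linear function of the $M_{q,m}$ denotes its plug-in estimate. Set $\tau=n^{-1/4}+\delta^{1/2}$.

1. *Length.* Let $\widehat L-1$ be the number of singular values of $\widehat M_{1,1}$ above $\tau$. Let $W$ hold the corresponding left singular vectors, and put $y=(1,W^\top g)$.

2. *Riccati coefficients.* Write $\mathcal D_T\psi(y)=\langle\nabla\psi(y),Ty-(Ty)_1y\rangle$. Let $\psi$ range over monomials of degree at most three, let $m\in\{0,1,2\}$, and define
$$
\mathcal A(T)=\Big(\mathbb E\,\nabla_x^m\big[(\mathcal D_T\psi)(y)\big]\Big)_{\psi,m},\qquad
\mathcal B(u)=\Big(\mathbb E\,\nabla_x^m\partial_u\big[\psi(y)\big]\Big)_{\psi,m}.
$$
Both are computed from the $M_{q,m}$, and (2) gives $\mathcal A(T_u)=\mathcal B(u)$. Let $\widehat T_u$ be the trace-free least-squares solution of $\widehat{\mathcal A}(T)=\widehat{\mathcal B}(u)$.

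3. *Keys and values.* Draw $n$ uniform unit vectors $u$, and keep one that maximizes the smallest distance between eigenvalues of $\widehat T_u$. Let $\widehat U$ hold the eigenvectors of that matrix, scaled to have first entry one. Let $\widehat Ke_a$ be the diagonal of $\widehat U^{-1}\widehat T_{e_a}\widehat U$, and put
$$
\widehat V=\widehat{\mathbb E}[gy^\top]\,\widehat{\mathbb E}[yy^\top]^{-1}\widehat U,\qquad
\widehat\pi=\widehat U^{-1}\widehat{\mathbb E}y.
$$

4. *Biases.* Starting from zero, take $n$ gradient steps of size one on the convex function
$$
\Phi(b')=\frac1n\sum_{i=1}^n\log\sum_j\exp(\langle\widehat k_j,X_i\rangle+b'_j)-\langle\widehat\pi,b'\rangle,
$$
and call the result $\widehat b$.

If a step is undefined, the output is arbitrary. The estimator does not use $\kappa$ or $L$, and its running time is polynomial in $n,d,d'$.

**Proposition 4.1.** *Assume (A.1)–(A.4). Run Steps 1–3 with any tensors $\widehat M_{q,m}$ and any threshold $\tau$ such that $\|\widehat M_{q,m}-M_{q,m}\|\le\epsilon<\tau\le\kappa^{-C_0}$. With probability at least $1-2^{-n}$, we have $\widehat L=L$ and, after relabeling,*

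$$
\|\widehat K-K\|+\|\widehat V-V\|+\|\widehat\pi-\pi\|\le\kappa^C\epsilon.
$$

**Theorem 4.2.** *Assume (A.1)–(A.4). Let $\beta\in(0,1)$, $n\ge\kappa^{C_0}/\beta^2$ and $\delta\le\kappa^{-C_0}$. With probability at least $1-\beta$, we have $\widehat L=L$ and, after relabeling,*

$$
\|\widehat K-K\|+\|\widehat V-V\|+\|\widehat b-b\|\le\kappa^C\big((n\beta)^{-1/2}+\delta\big).
$$

The proofs are in Appendices A.2 and A.3.

**From the head to the prompts.** Return to model (1), and suppose that $\bar B$ is invertible. Let $t=\tanh\alpha$, and let $\bar p$ and $\bar v$ be the averages of the prompts and the values. Then $k_j=\bar B(p_j-\bar p)$ and $v_j=t\bar Cp_j$. Adding one vector of $\ker\bar C$ to every prompt leaves (1) unchanged, so we normalize $\bar p\perp\ker\bar C$. With $F=\bar C\bar B^{-1}K^\top$, we have

$$
t=\frac{\langle V-\bar v\mathbf 1^\top,F\rangle}{\|F\|^2},\qquad
p_j=\bar B^{-1}k_j+\frac{\bar C^{+}\bar v}{t}, \tag{4}
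$$

where $^+$ denotes the pseudo-inverse. Assumption (A.2) excludes $t=0$, at which the prompts have no effect on the data.

The normalized parameter $\theta=(p_1,\dots,p_L,b,\alpha)$ lies in a linear space $\Theta$ of dimension $L(d+1)-\dim\ker\bar C$. Let $\theta_*$ be its true value, and let $\dot g_\theta$ be the Jacobian in $\theta$. Insert the spectral estimates into (4), then take $\lceil\log_2n\rceil+1$ Gauss–Newton steps

$$
\theta\leftarrow\theta+\Big(\sum_i\dot g_\theta(X_i)^\top\dot g_\theta(X_i)\Big)^{-1}\sum_i\dot g_\theta(X_i)^\top\big(Y_i-g_\theta(X_i)\big).
$$

Call the result $\widehat\theta$. Define

$$
\mathcal I=\mathbb E[\dot g_{\theta_*}^\top\dot g_{\theta_*}],\qquad
Z_n=\frac1n\sum_i\dot g_{\theta_*}(X_i)^\top\xi_i.
$$

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.2, assume that $\|\bar B\|,\|\bar B^{-1}\|,\|\bar C\|,\|\bar C^+\|$ and $e^{|\alpha_*|}$ are at most $\kappa$. Then $\lambda_{\min}(\mathcal I)\ge\kappa^{-C}$. With probability at least $1-\beta$, the length is correct and, after relabeling,*

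$$
\|\widehat\theta-\theta_*-\mathcal I^{-1}Z_n\|\le\frac{\kappa^C}{n\beta}. \tag{5}
$$

*Consequently, $\sqrt n(\widehat\theta-\theta_*)\Rightarrow N(0,\sigma^2\mathcal I^{-1})$. For $n\ge\kappa^{C_0}$, with probability at least $0.9$,*

$$
\|g_{\widehat\theta}-g_{\theta_*}\|_2^2\le\frac{25\,\sigma^2\dim\Theta}{n}.
$$

The proof is in Appendix A.4. The limiting covariance is the inverse Fisher information, so it meets the local asymptotic minimax bound (van der Vaart, 1998, Theorem 8.11). The score error $\delta$ does not appear in (5), because the input density is needed only to find a starting point.

Non-linear prompts $p_j=\varphi(p'_j)$ are also covered when $\bar C$ is injective and $\varphi$ is a bijection with a $\kappa$-Lipschitz inverse, such as leaky ReLU. The estimates $\varphi^{-1}(\widehat p_j)$ then converge at rate $n^{-1/2}$.

**Comparison with least squares.** Theorems 4.2 and 4.3 refine the conclusions of Diep et al. (2025) in two ways.

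*(i) Unknown length.* In general position, not knowing $L$ has no first-order cost. Every prompt is estimated at rate $n^{-1/2}$ with the optimal covariance, by an estimator that can be computed.

*(ii) Separate and joint softmax.* Suppose that the prompts share one softmax with a fixed context of $N$ tokens. As a function of the query, the layer is a head of length $N+L$. If that head satisfies (A.1)–(A.3), Theorem 4.2 applies to it too. In this regime, neither architecture needs exponentially many samples.

### 4.2 Learning with Rarely Used Keys

The next proposition describes the size of $\kappa$ under Gaussian inputs.

**Proposition 4.4.** *Let $X\sim N(0,I_d)$, and let the keys, not necessarily centered, have norm at most $R$.*

*(i) For every $c\in\mathbb R^L$, $c^\top\Lambda c\ge\operatorname{Var}_{j\sim\pi}(c_j)/(1+R^2)$. In particular, (A.3) holds if $\kappa\ge(1+R^2)/\min_j\pi_j$.*

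*(ii) If $b=0$ and each key has distance at least $aR$ from the span of the others, then $\min_j\pi_j\ge(2L)^{-C/a^2}$, whatever the value of $R$.*

*(iii) Let $L\le1+\min(d,d')$, and add independent $N(0,\varrho^2I)$ perturbations to all keys and values. With probability at least $0.99$, (A.2) holds for $\kappa\ge200L^{3/2}/\varrho$.*

Part (ii) shows that our results include nearly hard attention. In general, however, some $\pi_j$ can be exponentially small, with no gap between frequent and rare keys. Such keys cannot all be estimated, but prediction remains possible.

**Theorem 4.5.** *Let $X\sim N(0,I_d)$. Assume (A.2), and assume (A.1) without the bound on the biases. Given $\kappa$, $\sigma$ and $\epsilon\in(0,1)$, an algorithm with time and sample size $(\kappa/\epsilon)^C$ returns a head $\widehat g$ of length $d+1$ such that $\|\widehat g-g\|_2\le\epsilon$ with probability at least $0.9$.*

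The proof is in Appendix A.6. Together with Proposition 4.4(iii), it applies to *every* head of length at most $1+\min(d,d')$ after a perturbation of size $\varrho$. The running time is polynomial in the dimensions, the key and value norms, $\sigma^{\pm1}$, $\varrho^{\pm1}$ and $1/\epsilon$.

### 4.3 Analysis for Linear Experts

**Problem setting.** Let $X\sim N(0,I_d)$ and $Y=f(X)+\xi$, where the response is scalar and

$$
f(x)=\sum_{j=1}^Ls_j(x)\big(\langle a_j,x\rangle+a_{j0}\big).
$$

The noise is independent and Gaussian, with unknown variance $\sigma^2$. Let $\mathcal K$ be the span of the centered keys, let $P$ be the orthogonal projection onto $\mathcal K^\perp$, and put $v_j=Pa_j$. If $2(L-1)\le d$, these vectors are affinely independent for almost every choice of parameters.

**Theorem 4.6.** *Suppose that the head with keys $k_j$, values $Pa_j$ and biases $b_j$ satisfies (A.1)–(A.3), and that $\|a_j\|,|a_{j0}|\le\kappa$. There is an estimator of $L$ and $\theta=(k_j,b_j,a_j,a_{j0})_{j\le L}$ that uses only the sample and runs in time polynomial in $n$ and $d$. For $n\ge\kappa^{C_0}/\beta^2$, it satisfies all conclusions of Theorem 4.3, with $f$ in place of $g$ and $\dim\Theta=(2L-1)(d+1)$.*

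The proof, in Appendix A.7, first finds $\mathcal K$ from averaged Hessians of $f$. It then applies Proposition 4.1 to $P\nabla f$, which is a head.

There is no conflict with the slow rates of Nguyen et al. (2024), whose parameter class contains nearly coincident gates. Away from such degeneracies, linear experts can be estimated at the parametric rate even when their number is unknown.

## 5 Conclusion and Limitations

A softmax head with affinely independent values satisfies a differential equation that is linear in a matrix encoding its keys and values. When the keys are also affinely independent, moments of fixed order determine this matrix with polynomial stability. This gives polynomial-time, statistically efficient estimation for zero-initialized attention and for softmax mixtures of linear experts.

Our results do not cover prompts longer than $1+\min(d,d')$ or completely unknown input laws. Theorems 4.5 and 4.6 require Gaussian inputs. The polynomial exponents are not optimized, and we have not tested the estimators empirically. Finally, we analyze a single layer and a spectral algorithm. Whether gradient training from a zero gate achieves similar guarantees remains open.

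# Supplement

## A Proofs

In each proof, $C_0$ is chosen after the exponents hidden in $\lesssim$. Note that (A.2) gives $L\le2\kappa$, and (A.3) gives $\pi_j\ge\Lambda_{jj}\ge1/(2\kappa)$. We use three standard facts.

- **Integration by parts.** Under (A.4), $\mathbb E[hS_m]=\mathbb E\nabla^mh$ for $m\le3$, whenever $h$ and its first three derivatives are bounded and continuous. This follows by a cutoff argument, since $\nabla^m\rho$ is integrable. For Gaussian inputs the identity holds for all $m$, and polynomial growth of the derivatives suffices.
- **Matrix perturbation** (Stewart & Sun, 1990). Perturb a rank-$r$ matrix with least nonzero singular value $\gamma$ by at most $\epsilon\le\gamma/4$. Its singular values move by at most $\epsilon$. After truncation to rank $r$, its range projection moves by at most $C\epsilon/\gamma$ and its pseudo-inverse by at most $C\epsilon/\gamma^2$, in operator norm. For symmetric matrices, a unit eigenvector whose eigenvalue is simple with gap $\gamma$ moves by at most $C\epsilon/\gamma$, up to sign.
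- **Brascamp–Lieb inequality** (1976). Under a probability density proportional to $e^{-\phi}$ with $\nabla^2\phi\succ0$, we have $\operatorname{Var}h\le\mathbb E\langle\nabla h,(\nabla^2\phi)^{-1}\nabla h\rangle$. The Gaussian Poincaré inequality is a special case.

### A.1 Proof of Proposition 3.1

Identify a function $\psi$ on the open simplex with $w\mapsto\psi(w/\mathbf 1^\top w)$ on the positive orthant. Then $D_Q$ becomes the linear vector field $\langle Qw,\nabla\rangle$. Hence

$$
[D_E,D_Q]=D_ED_Q-D_QD_E=D_{QE-EQ}.
$$

Take $E=e_ie_i^\top$. The commutator $[\partial_i,D_Q]$ corresponds to the matrix $QE-EQ$, and $[\partial_i,[\partial_i,D_Q]]$ corresponds to $QE+EQ-2EQE$. The second matrix minus the first is $2EQ(I-E)=2e_ir^\top$. Therefore

$$
[\partial_i,[\partial_i,D_Q]]-[\partial_i,D_Q]=2D_{e_ir^\top}.
$$

Apply both sides to $\psi=\langle r,s\rangle$. Expanding the commutators gives the left side of (3). Since $r_i=0$, the right side equals $2\langle r,\psi e_i-\psi s\rangle=-2\psi^2$. ∎

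### A.2 Proof of Proposition 4.1

**Step 1 - Coordinates.** We have $M_{1,1}=V\Lambda K$. By (A.2) and (A.3), this matrix has rank $L-1$, range $V(\mathbf 1^\perp)$, and least nonzero singular value at least $\kappa^{-3}$. Matrix perturbation gives $\widehat L=L$ and

$$
\|W^\top Vc_0\|\ge\|c_0\|/(2\kappa)\qquad\text{for }c_0\perp\mathbf 1.
$$

Write a general vector as $c=a\mathbf 1/L+c_0$. Then $|a|\le\|Uc\|$ and $\|c_0\|\le2\kappa(\|Uc\|+\kappa|a|)$. Hence $\|U\|,\|U^{-1}\|\lesssim1$.

Equation (2) holds exactly for this $W$. All plug-in quantities have error $O(\epsilon)$, because they are contractions of the $\widehat M_{q,m}$ with $W$.

**Step 2 - Independence of the softmax weights.** Let $r\in\mathbb R^L$ have average entry $\bar r$, and put $\psi=\langle r,s\rangle$. Then $K^\top\Lambda r=\mathbb E\nabla\psi=\mathbb E[\psi S_1]$, so $\|r-\bar r\mathbf 1\|\le\kappa^3\|\psi\|_2$. Also $|\bar r|\le\|\psi\|_2+\|r-\bar r\mathbf 1\|$. Thus

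$$
\|r\|\lesssim\|\langle r,s\rangle\|_2. \tag{6}
$$

In particular, $\mathbb E[yy^\top]=U\,\mathbb E[ss^\top]U^\top$ has least eigenvalue $\gtrsim1$.

**Step 3 - Conditioning of the linear system.** We claim that

$$
\|T\|\lesssim\|\mathcal A(T)\|\qquad\text{whenever }\operatorname{tr}T=0. \tag{7}
$$

Let $Q=U^{-1}TU$ and $\eta=\|\mathcal A(T)\|$. The first row of $U$ is $\mathbf 1^\top$, so the substitution $y=Us$ turns $\mathcal D_T$ into $D_Q$. By (A.2), there is a vector $u_i$ with $Ku_i=e_i-\mathbf 1/L$ and $\|u_i\|\le\kappa$. On functions of $s(x)$, the derivative $\partial_{u_i}$ equals $\partial_i$. Consequently, if $\chi(s)$ has degree at most three and coefficients bounded by $a$, then

$$
|\mathbb E\,\partial_i^mD_Q\chi|\lesssim a\eta\qquad(m=0,1,2). \tag{8}
$$

Take $r$ and $\psi$ as in Proposition 3.1. The polynomials $\psi$, $\partial_i\psi$ and $\partial_i^2\psi$ have degree at most three and coefficients $O(\|r\|)$. Taking expectations in (3) and using (8) gives

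$$
\|\psi\|_2^2\lesssim\eta\|r\|. \tag{9}
$$

By (6), $\|r\|\lesssim\eta$. This holds for every $i$, so the off-diagonal part of $Q$ is $O(\eta)$.

Let $h$ be the diagonal of $Q$. Then $\mathbb ED_Qs=\Lambda h+O(\eta)$, and the left side is $O(\eta)$ by (8). Since $\operatorname{tr}Q=0$, we have $h\perp\mathbf 1$, and (A.3) gives $\|h\|\lesssim\eta$. This proves (7).

For $C_0$ large, (7) also holds for $\widehat{\mathcal A}$. The least-squares property then gives, for every unit $u$,

$$
\|\widehat T_u-T_u\|\lesssim\|\widehat{\mathcal A}(\widehat T_u-T_u)\|\le2\|\widehat{\mathcal A}(T_u)-\widehat{\mathcal B}(u)\|\lesssim\epsilon.
$$

**Step 4 - Diagonalization.** We now have $U^{-1}\widehat T_uU=\operatorname{diag}(Ku)+O(\epsilon)$. By Gershgorin's theorem, the eigenvalues of $\widehat T_u$ can be matched to the numbers $\langle k_j,u\rangle$ with error $O(\epsilon)$.

The keys are $1/\kappa$-separated. For a uniform unit vector $u$, all gaps $|\langle k_i-k_j,u\rangle|$ are therefore $\gtrsim1$ with probability at least $1/2$. With probability at least $1-2^{-n}$, some draw has such gaps, and then so does the selected one.

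For this $u$, the Gershgorin discs are disjoint and centered on the real line, so the eigenvalues are real and simple. The eigenvector equation shows that a unit eigenvector of $U^{-1}\widehat T_uU$ for the $j$-th eigen value has all entries other than the $j$-th of size $O(\epsilon)$. Each column of $U$ has first entry one, so $\widehat U=U+O(\epsilon)$ after relabeling.

The formulas for $\widehat K,\widehat V,\widehat\pi$ return $K,V,\pi$ when their arguments are exact. Every inverted matrix has inverse $O(1)$, by Steps 1 and 2. Hence all errors are $O(\epsilon)$. ∎

### A.3 Proof of Theorem 4.2

Put $\epsilon=(n\beta)^{-1/2}+\delta$.

**Step 1 - Moments.** The vector $\xi+\sqrt{-1}\,\sigma Z$ is a circular complex Gaussian, so all its positive tensor powers have mean zero. Thus $\mathbb E[Y^{[q]}\mid X]=g(X)^{\otimes q}$. Moreover, $\mathbb E[\|Y^{[q]}\|^2\mid X]\lesssim1$.

By integration by parts, $\widehat M_{q,m}$ has bias $O(\delta)$, and its variance is $O(1/n)$. Chebyshev's inequality shows that all moment errors are $O(\epsilon)$ with probability at least $1-\beta/3$. For $C_0$ large they are below $\tau$, because $(n\beta)^{-1/2}=n^{-1/4}(n\beta^2)^{-1/4}$. Proposition 4.1 now gives the claims for $L$, $K$ and $V$, as well as $\widehat\pi=\pi+O(\epsilon)$. Its failure probability satisfies $2^{-n}\le\beta/3$.

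**Step 2 - Biases.** With probability at least $1-\beta/3$, the sample averages of $s(X)$, $J(X)$ and $\|X\|$ are within $O(\epsilon)$ of their means. The softmax and its Jacobian are Lipschitz, so

$$
\nabla\Phi(b)=O(\epsilon),\qquad\nabla^2\Phi(b)=\Lambda+O(\epsilon).
$$

The Hessian of $\Phi$ is $O(1)$-Lipschitz. Within $\mathbf 1^\perp$, the function $\Phi$ is therefore $1/(2\kappa)$-strongly convex on a ball of radius $\gtrsim1$ around $b$.

Since $\mathbf 1^\top\widehat\pi=1$, the gradient iterates stay in $\mathbf 1^\perp$. Since $\Phi$ is convex with $\nabla^2\Phi\preceq I$, the standard bound for gradient descent gives $\Phi(\widehat b)\le\Phi(b)+\|b\|^2/(2n)$.

This sublevel set is convex and contains $b$. Its intersection with the ball lies within $O(\epsilon)$ of $b$, so the whole set does. Hence $\|\widehat b-b\|\lesssim\epsilon$. ∎

### A.4 Proof of Theorem 4.3

**Step 1 - Initial estimate.** We have $V-\bar v\mathbf 1^\top=tF$, and (A.2) gives $\|tF\|\ge1/\kappa$. Since $|t|<1$ and $\|F\|\lesssim1$, both $|t|$ and $\|F\|$ are $\gtrsim1$. Also $1-|t|\ge\kappa^{-2}$.

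Thus (4) and $\alpha=\operatorname{artanh}t$ define an $O(1)$-Lipschitz map from $(K,V,b)$ to $\theta$, on a neighborhood of radius $\gtrsim1$. By Theorem 4.2, the initial estimate has error $O((n\beta)^{-1/2}+\delta)$ with probability at least $1-\beta/2$.

**Step 2 - Fisher information.** Fix $h\in\Theta$ and let $\theta'=\theta_*+\eta h$. For small $\eta$, its head $g'$ satisfies the assumptions with $2\kappa$. Its moments satisfy

$$
\|M'_{q,m}-M_{q,m}\|=\big\|\mathbb E[(g'^{\otimes q}-g^{\otimes q})\otimes S_m]\big\|\lesssim\|g'-g\|_2.
$$

Run Steps 1–3 of the estimator on the exact tensors $M'_{q,m}$, with a fixed admissible threshold. Proposition 4.1, applied to $g'$ with zero error, says that the output is $(K',V',\pi')$. Applied to $g$, it says that the output is within $O(\|g'-g\|_2)$ of $(K,V,\pi)$. Both statements hold together with positive probability. For small $\eta$, the two labelings agree because the keys are separated.

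Divide by $\eta$ and let $\eta\to0$. Writing dots for derivatives along $h$, we get

$$
\|\dot K\|+\|\dot V\|+\|\dot\pi\|\lesssim\|\dot g\|_2.
$$

Next, $\dot\pi=\Lambda\dot b+\mathbb E[J\dot KX]$, so $\|\dot b\|\lesssim\|\dot g\|_2$. The Lipschitz map of Step 1 now gives $\|h\|\lesssim\|\dot g\|_2=(h^\top\mathcal Ih)^{1/2}$. This is the claimed eigenvalue bound.

**Step 3 - Gauss–Newton iterations.** On the unit ball around $\theta_*$, the first three derivatives of $g_\theta(x)$ in $\theta$ are $O((1+\|x\|)^4)$. Put $\epsilon=(n\beta)^{-1/2}$, and let $\mathcal I_n(\theta)$ be the sample average of $\dot g_\theta^\top\dot g_\theta$. By Chebyshev's inequality, with probability at least $1-\beta/2$,

$$
\mathcal I_n(\theta_*)-\mathcal I=O(\epsilon),\qquad Z_n=O(\epsilon),\qquad
\frac1n\sum_i\ddot g_{\theta_*}(X_i)^\top\xi_i=O(\epsilon),
$$

and the sample averages of $(1+\|X_i\|)^8$ and $\|\xi_i\|^2$ are $O(1)$.

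Work on this event, and let $r=\|\theta-\theta_*\|\le1$. Taylor expansion gives $\mathcal I_n(\theta)=\mathcal I+O(r+\epsilon)$ and

$$
\frac1n\sum_i\dot g_\theta(X_i)^\top\big(Y_i-g_\theta(X_i)\big)=\mathcal I_n(\theta)(\theta_*-\theta)+Z_n+O(r\epsilon+r^2).
$$

If $r$ is below a suitable inverse power of $\kappa$, Step 2 shows that the next iterate $\theta^+$ satisfies

$$
\theta^+-\theta_*=\mathcal I^{-1}Z_n+O(r^2+\epsilon^2).
$$

In particular, $\|\theta^+-\theta_*\|\le r/2+O(\epsilon)$. For $C_0$ large, the initial estimate and all later iterates lie in this region. After $\lceil\log_2n\rceil$ steps we have $r\lesssim\epsilon$, and one more step gives (5).

**Step 4 - Consequences.** The summands of $Z_n$ have mean zero and covariance $\sigma^2\mathcal I$. Since $\beta$ is arbitrary, (5) and the central limit theorem give the limit law.

Finally, take $\beta=0.05$. Taylor expansion and (5) give

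$$
\|g_{\widehat\theta}-g_{\theta_*}\|_2\le\|\mathcal I^{-1/2}Z_n\|+O(1/n).
$$

We have $\mathbb E\|\mathcal I^{-1/2}Z_n\|^2=\sigma^2\dim\Theta/n$. By Markov's inequality, the squared norm is at most twenty times this value with probability at least $0.95$. Since $\sigma\ge1/\kappa$, replacing $20$ by $25$ absorbs the remainder when $n\ge\kappa^{C_0}$. ∎

### A.5 Proof of Proposition 4.4

(i) Draw $X$, and then draw $j\sim s(X)$. The law of total variance gives

$$
\operatorname{Var}_{j\sim\pi}(c_j)=c^\top\Lambda c+\operatorname{Var}\langle c,s(X)\rangle.
$$

The gradient of $\langle c,s(x)\rangle$ is $\operatorname{Cov}_{j\sim s(x)}(k_j,c_j)$, whose squared norm is at most $R^2c^\top J(x)c$. The Poincaré inequality proves the first claim. For $c\perp\mathbf 1$, we also have $\operatorname{Var}_{j\sim\pi}(c_j)\ge\min_j\pi_j\,\|c\|^2$, which proves the second.

(ii) Write $k_j=k'+k''$, where $k'$ is the projection onto the span of the other keys. With probability at least $1/2$, all the variables $\langle k_i-k',X\rangle$ with $i\ne j$ are at most $2R\sqrt{2\log(2L)}$. The variable $\langle k'',X\rangle$ is independent of them and has standard deviation at least $aR$. It exceeds that level with probability at least $(2L)^{-C/a^2}$. When both events occur, $s_j\ge1/L$.

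(iii) The affine span of any $L-1$ keys lies in a hyperplane. The remaining perturbed key is within $\eta\varrho$ of that hyperplane with probability at most $\eta$. The same holds for the values. Take $\eta=1/(200L)$ and use a union bound.

A unit vector $c\perp\mathbf 1$ has an entry with $|c_j|\ge L^{-1/2}$. The vector $\sum_ic_ik_i$ equals $c_j$ times the difference between $k_j$ and an affine combination of the other keys. Its norm is therefore at least $\eta\varrho L^{-1/2}$, and likewise for $Vc$. ∎

### A.6 Proof of Theorem 4.5

Set $\eta=(\epsilon/\kappa)^{C_0}$ and $\mathcal H=\{j:\pi_j\ge\eta\}$. Using the Hermite scores and polynomially many samples, estimate every $M_{q,m}$ to error $\epsilon_0=\eta^{28}$, with probability at least $0.98$.

**Step 1 - A weighted estimate of the Riccati coefficients.** Skip the dimension reduction and take $W=I_{d'}$. Then $y=Us$ still holds, and the columns of $U$ are $U_j=(1,v_j)$. As in Appendix A.2, $\|U^+\|\lesssim1$.

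The matrix $T_a=U\operatorname{diag}(Ke_a)U^+$ solves $\mathcal A(T)=\mathcal B(e_a)$ and lies in a known ball of radius $\kappa^C$. Let $\widehat T_a$ minimize the estimated residual over that ball. Then $\Delta=\widehat T_a-T_a$ satisfies $\Delta=O(1)$ and $\mathcal A(\Delta)=O(\epsilon_0)$.

Every vector of $\mathbb R^{1+d'}$ has a unique representation $Us+(0,w)$ with $w\perp V(\mathbf 1^\perp)$, and these coordinates are $O(1)$-conditioned. Let $Q$ and $N$ be the $s$-part and the $w$-part of $\Delta U$. At points with $w=0$, the field $\mathcal D_\Delta$ has $s$-component $Qs-(\mathbf 1^\top Qs)s$ and $w$-component $Ns$.

The proof of (9) did not use (A.3). It gives $\|\langle r,s\rangle\|_2^2\lesssim\epsilon_0$ for every off-diagonal row $r$ of $Q$. The same bound holds for the $l$-th row $r$ of $N$, because $\mathcal D_\Delta(w_l\langle r,s\rangle)=\langle r,s\rangle^2$ at $w=0$.

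For $\psi=\langle r,s\rangle$, we have $\partial_j\psi=s_j(r_j-\psi)$. Taking expectations and integrating by parts gives a replacement for (6):

$$
\pi_j|r_j|\le|\mathbb E[\psi\langle u_j,X\rangle]|+\|\psi\|_2\lesssim\epsilon_0^{1/2}.
$$

Let $h$ be the diagonal of $Q$. Since $\mathbb ED_Qs=O(\epsilon_0)$, we get $\Lambda h=O(\epsilon_0^{1/2})$. Proposition 4.4(i) then gives $\sum_j\pi_j|h_j-c_a|\lesssim\epsilon_0^{1/4}$, where $c_a=\langle\pi,h\rangle=O(1)$.

Add the vector $(c_a)_{a\le d}$ to every key. This changes neither $g$ nor (A.2). Combining the last bounds, the shifted keys satisfy

$$
\sum_j\pi_j\|\widehat T_aU_j-k_{ja}U_j\|\lesssim\epsilon_0^{1/4}=\eta^7.
$$

Put $\widetilde k_j=(1,k_j)$. Apply all products of at most three matrices $\widehat T_a$ to the estimate of $\mathbb Ey=\sum_j\pi_jU_j$. Since $\widehat T_a=O(1)$, telescoping shows that the results estimate

$$
\sum_j\pi_j\,\widetilde k_j^{\otimes3}\otimes U_j \tag{10}
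$$

with error $O(\eta^7)$.

**Step 2 - Decomposition without a gap in the weights.** Let $Z$ have columns $\sqrt{\pi_j}\,\widetilde k_j$, and let $z_j$ be the columns of $(ZZ^\top+\eta^3I)^{-1/2}Z$. The first entries of $\widetilde k_j$ and $U_j$ equal one, so $ZZ^\top$ is a slice of (10). Whitening multiplies errors by at most $O(\eta^{-6})$. We can therefore compute, with error $O(\eta)$,

$$
\sum_jz_jz_j^\top\otimes(\widetilde k_j,v_j)\qquad\text{and}\qquad \bar z=\sum_j\sqrt{\pi_j}\,z_j.
$$

The Gram matrix of the $z_j$ is $I-E$, where $E=\eta^3(Z^\top Z+\eta^3I)^{-1}$ satisfies $0\preceq E\preceq I$. In particular, $\|z_j\|\le1$ and $\|\bar z\|\le1$. By (A.2), $Z^\top Z\succeq\kappa^{-C}\operatorname{diag}(\pi)$. Hence, for $j\in\mathcal H$,

$$
\|Ee_j\|^2\le E_{jj}\lesssim\eta^3/\pi_j\le\eta^2.
$$

Thus $\|z_j\|=1+O(\eta)$, and $\langle z_i,z_j\rangle=O(\eta)$ for *every* $i\ne j$, including $i\notin\mathcal H$.

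Draw $u\sim N(0,I_{d+1})$ and consider $G=\sum_i\langle u,\widetilde k_i\rangle z_iz_i^\top$. Fix $j\in\mathcal H$, and let $G_j$ be the compression of $G$ to $z_j^\perp$. If $\|u\|\lesssim1$, then $G$ is within $O(\eta)$ of the block-diagonal matrix $\langle u,\widetilde k_j\rangle\oplus G_j$.

The block $G_j$ depends on $u$ only through the $\langle u,\widetilde k_i\rangle$ with $i\ne j$. Given these, $\langle u,\widetilde k_j\rangle$ is Gaussian with variance $\gtrsim1$, by (A.2). So with probability at least $0.96$, we have $\|u\|\lesssim1$, and for every $j\in\mathcal H$ this number is at distance $\gtrsim1$ from the spectrum of $G_j$.

Let $\omega_1,\dots,\omega_{d+1}$ be an orthonormal eigenbasis of the symmetrized estimate of $G$. By matrix perturbation, we may label it and choose signs so that $\omega_j=z_j+O(\eta)$ for $j\in\mathcal H$. Define $(\widehat k_l,\widehat v_l)$ and $\widehat\pi_l$ as the computed versions of

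$$
\sum_i\langle\omega_l,z_i\rangle^2(k_i,v_i)\qquad\text{and}\qquad\langle\omega_l,\bar z\rangle^2.
$$

All of these are $O(1)$. For $l\in\mathcal H$, they are within $O(\eta)$ of $(k_l,v_l)$ and $\pi_l$. Since $\|\bar z\|\le1$ and $\sum_{j\in\mathcal H}\pi_j\ge1-L\eta$, the remaining weights $\widehat\pi_l$ have sum $O(\eta)$.

**Step 3 - Biases.** Normalize $\max_jb_j=0$. Comparing with a key of zero bias gives $\pi_j\le e^{b_j+2\kappa^2}$. Hence $b_j\ge-2\kappa^2-\log(1/\eta)$ on $\mathcal H$.

Let $B_0=\kappa^C\log(1/\eta)$ with $C$ large. Over the cube $[-B_0,0]^{d+1}$, minimize

$$
\Phi(b')=\mathbb E\log\sum_l\exp(\langle\widehat k_l,X\rangle+b'_l)-\langle\widehat\pi,b'\rangle
$$

to accuracy $\eta$. Projected stochastic gradient descent with simulated inputs does this in polynomial time with probability at least $0.96$. Call its output $\widehat b$.

Let $s^{\mathcal H}$ be the true softmax restricted to $\mathcal H$ and renormalized, with zeros elsewhere. Its expected $\ell_1$ distance from $s$ is at most $2L\eta$, so $\mathbb Es^{\mathcal H}=\widehat\pi+O(\eta)$. Write $\widehat s_{b'}=\operatorname{softmax}(\widehat Kx+b')$. Uniformly on the cube,

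$$
\mathbb E\operatorname{KL}(s^{\mathcal H}\,\|\,\widehat s_{b'})=\Phi(b')+\text{constant}+O(B_0\eta).
$$

Consider $b'_l=b_l$ on $\mathcal H$ and $b'_l=-B_0$ elsewhere. For any fixed $j\in\mathcal H$, the divergence at $x$ is at most

$$
2\max_{l\in\mathcal H}|\langle\widehat k_l-k_l,x\rangle|+\sum_{l\notin\mathcal H}\exp\big(\langle\widehat k_l-\widehat k_j,x\rangle-B_0-b_j\big).
$$

Its mean is $O(\eta)$ by the choice of $B_0$. The mean divergence at $\widehat b$ is therefore $O(\eta\log(1/\eta))$. Pinsker's inequality gives

$$
\|\widehat V\widehat s_{\widehat b}-g\|_2^2\lesssim\eta\log(1/\eta).
$$

For $C_0$ large, this bound is at most $\epsilon^2$. ∎

### A.7 Proof of Theorem 4.6

Replace $\kappa$ by a fixed power so that (A.4) holds. Put $\epsilon=(n\beta)^{-1/2}$ and $\tau=n^{-1/4}$. With probability at least $1-\beta/5$, sample averages estimate all the tensors

$$
\mathbb E[Y^qH_m(X)],\qquad q\le4,\quad m\le7, \tag{11}
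$$

with error $O(\epsilon)$. For $q=1$, these are the tensors $\mathbb E\nabla^mf$.

**Step 1 - A quadratic form that depends only on the router.** Let $A$ have rows $a_j-L^{-1}\sum_ia_i$. Regard $K$ and $A$ as maps into $\mathbf 1^\perp$, and $J$ and $\Lambda$ as operators on that space. Differentiating $f$ twice gives

$$
\nabla^2f=\Gamma^\top\begin{pmatrix}N(x)&J(x)\\J(x)&0\end{pmatrix}\Gamma,\qquad
\Gamma=\begin{pmatrix}K\\A\end{pmatrix},
$$

where $N(x)$ is symmetric and $O(1+\|x\|)$.

For $c,c'\perp\mathbf 1$, put $w=K^\top c+A^\top c'$. Then $Pw=Vc'$, so (A.2) gives first $\|c'\|\lesssim\|w\|$ and then $\|c\|\lesssim\|w\|$. Thus $\Gamma$ is onto and $\|\Gamma^+\|\lesssim1$.

Let $G=\mathbb E\nabla^2f$. Its middle factor has inverse

$$
\begin{pmatrix}\mathbb EN&\Lambda\\\Lambda&0\end{pmatrix}^{-1}=
\begin{pmatrix}0&\Lambda^{-1}\\\Lambda^{-1}&-\Lambda^{-1}(\mathbb EN)\Lambda^{-1}\end{pmatrix}.
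$$

Hence $G$ has rank $2(L-1)$ and $\|G^+\|\lesssim1$.

For a product $\partial$ of directional derivatives, write $G_\partial=\mathbb E\,\partial\nabla^2f$ and $J_\partial=\mathbb E\,\partial J$. Multiplying the blocks gives

$$
G^+G_\partial=\Gamma^+\begin{pmatrix}\Lambda^{-1}J_\partial&0\\ *&\Lambda^{-1}J_\partial\end{pmatrix}\Gamma.
$$

Let $\partial$ range over $\partial_u,\partial_u\partial_{e_1},\dots,\partial_u\partial_{e_d}$, and define

$$
\Omega(u)=\sum_\partial\operatorname{tr}\big[(G^+G_\partial)^2\big]
=2\sum_\partial\|\Lambda^{-1/2}J_\partial\Lambda^{-1/2}\|^2. \tag{12}
$$

The experts have disappeared from the last expression. It shows that $\Omega$ is a positive semidefinite quadratic form that vanishes on $\mathcal K^\perp$.

**Step 2 - Positivity on the router subspace.** Fix a unit vector $u\in\mathcal K$, and put $Z=\langle u,X\rangle$. We have $J_{ij}=-s_is_j$ for $i\ne j$, and $\Lambda\preceq I$. Equation (12) and integration by parts therefore give

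$$
|\mathbb E[s_is_jZ]|\le\Omega(u)^{1/2},\qquad
|\mathbb E[s_is_j(Z^2-1)]|\le\Omega(u)^{1/2}. \tag{13}
$$

Let $\Sigma(x)=K^\top J(x)K\preceq\kappa^2I$. The quantity

$$
u^\top\Sigma u=\sum_{i<j}s_is_j\langle k_i-k_j,u\rangle^2
$$

has mean at least $\kappa^{-3}$. Choose the pair $i<j$ with the largest mean contribution, and put $m_{ij}=\mathbb E[s_is_j]$. Then $m_{ij}\gtrsim1$ and $|\langle k_i-k_j,u\rangle|\gtrsim1$. By Jensen's inequality,

$$
\mathbb E[s_is_j\,u^\top\Sigma u]\ge m_{ij}^2\langle k_i-k_j,u\rangle^2\gtrsim1.
$$

Reweight the Gaussian density by $s_is_j/m_{ij}$. The negative logarithm of the new density has Hessian $I+2\Sigma$, and

$$
(I+2\Sigma)^{-1}\preceq I-\frac{2\Sigma}{1+2\kappa^2}.
$$

The Brascamp–Lieb inequality for $Z$ gives

$$
\mathbb E[s_is_jZ^2]-\frac{(\mathbb E[s_is_jZ])^2}{m_{ij}}
\le m_{ij}-\frac{2\,\mathbb E[s_is_j\,u^\top\Sigma u]}{1+2\kappa^2}.
$$

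Together with (13), this yields $1\lesssim\Omega(u)^{1/2}+\Omega(u)$. Hence $\Omega(u)\gtrsim1$.

Truncate the singular values of the estimate of $G$ at $\tau$, and use it in the first expression of (12). This estimates the matrix of $\Omega$ with error $O(\epsilon)$. Its eigenvectors with eigenvalue above $\tau$ then estimate $\mathcal K$, and give $\widehat P=P+O(\epsilon)$.

**Step 3 - Reduction to a head.** We have $P\nabla f=\sum_js_jPa_j=g$, and $g$ is constant along $\mathcal K^\perp$. Since the noise is independent of $X$, the function $\mathbb E[Y^q\mid X=x]$ is a monic polynomial of degree $q$ in $f(x)$. Its $q$-th derivative along $\mathcal K^\perp$ is therefore $q!\,g^{\otimes q}$. Integration by parts gives

$$
M_{q,m}=\frac1{q!}\,(P^{\otimes q}\otimes I^{\otimes m})\,\mathbb E[Y^qH_{q+m}(X)].
$$

So $\widehat P$ and the estimates of (11) give every $M_{q,m}$ with error $O(\epsilon)$. Proposition 4.1 and Step 2 of Appendix A.3 recover $L$ exactly and $K,\pi,b$ with error $O(\epsilon)$. We may take their combined failure probability to be $\beta/5$.

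**Step 4 - The experts.** We claim that, for affine functions $\ell_1,\dots,\ell_L$ and $h=\sum_js_j\ell_j$,

$$
\max_i\|\ell_i\|_2\lesssim\|h\|_2. \tag{14}
$$

Let $\mathcal T=\partial_{u_i}+s_i$, with $u_i$ as in Appendix A.2. Then $\mathcal T(s_j\ell)=s_j(\delta_{ij}+\partial_{u_i})\ell$, where $\delta_{ij}$ is the Kronecker symbol. The polynomial $3z^2-2z^3$ fixes $0$ and $1$ and has zero derivative at both points. Since $\partial_{u_i}^2\ell_j=0$, it follows that

$$
(3\mathcal T^2-2\mathcal T^3)h=s_i\ell_i.
$$

The Gaussian adjoint of $\mathcal T$ is $-\partial_{u_i}+\langle u_i,x\rangle+s_i$. Multiply the last identity by $\ell_i$, take expectations, and move the operators onto $\ell_i$. This gives $\mathbb E[s_i\ell_i^2]\lesssim\|h\|_2\|\ell_i\|_2$.

A nonzero affine function of a Gaussian satisfies $\mathbb P(|\ell_i|\le\eta\|\ell_i\|_2)\le C\eta$. Taking $\eta=\pi_i/(2C)$ gives

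$$
\mathbb E[s_i\ell_i^2]\ge\eta^2\|\ell_i\|_2^2\,\pi_i/2\gtrsim\|\ell_i\|_2^2.
$$

This proves (14).

By (14), the Gram matrix of the features $s_j(x)(1,x)$ has least eigenvalue $\gtrsim1$. Regress $Y$ on these features, with $\widehat K,\widehat b$ in place of $K,b$. The substitution changes each feature by $O(\epsilon(1+\|x\|)^2)$. By Chebyshev's inequality, with probability at least $1-\beta/5$, the empirical normal equations are within $O(\epsilon)$ of the population ones. Their solution estimates every $(a_j,a_{j0})$ with error $O(\epsilon)$.

**Step 5 - Efficiency.** Under a small change of parameters, the tensors (11) change by $O(\|f'-f\|_2)$. Steps 1–3 recover $(K,\pi)$ exactly from exact tensors, and with error $O(\epsilon)$ from tensors with error $\epsilon$. The argument in Step 2 of Appendix A.4 therefore gives $\|\dot K\|+\|\dot b\|\lesssim\|\dot f\|_2$ along every direction in $\Theta$.

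Subtracting the contribution of the router from $\dot f$ leaves $\sum_js_j(\langle\dot a_j,x\rangle+\dot a_{j0})$. By (14), the expert derivatives are also $O(\|\dot f\|_2)$. Hence $\lambda_{\min}(\mathcal I)\gtrsim1$.

Near the truth, the first three parameter derivatives of $f$ are $O((1+\|x\|)^4)$. Steps 3 and 4 of Appendix A.4 used only this bound, the eigenvalue bound and the accuracy of the starting point. They therefore apply to Gauss–Newton iterations started from the estimates above, with failure probability $\beta/5$. ∎
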